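# How Wide Must the Beam Be? Tight Bounds for Error-Bounded Search from Any Start Node in Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\delta$-error-bounded monotonic graph ($\delta$-EMG) promises a $(1/\delta)$-approximate nearest neighbor for every query and from every start node. In high dimension, this promise can force the complete graph. We determine its cost when the graph may contain auxiliary (Steiner) nodes and the search keeps $l$ candidates.

For $n\ge d$ points in $\mathbb R^d$, constant out-degree $D\ge3$ and $l\ge C\ln n$, the best worst-case approximation factor is $\Theta(1+\sqrt{d/l})$. The lower bound allows any number of auxiliary nodes. The upper bound is attained at all widths by one graph in $\mathbb R^{d+1}$ of out-degree 3 and polynomial size. The same construction reaches any fixed factor above 1 at width $O(d+\ln n)$.

Large degrees help little. On random data with $\delta^2d\ge C\ln n$, a graph with $S$ nodes and $lD\le n/\mathrm{poly}(d)$ must satisfy $\ln S+l\ln(D+1)=\Omega(\delta^2d)$. In this range greedy search needs $e^{\Omega(\delta^2d)}$ nodes, and we match the order of this exponent when $\delta$ is bounded away from 1.

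## 1 Introduction

Graph indexes answer approximate nearest neighbor (ANN) queries by beam search, which repeatedly expands the best of $l$ stored candidates. Xiang et al. [1] proposed that such an index should bound the distance error of every answer, and not only its recall. Their $\delta$-EMG does so for **every query in $\mathbb R^d$ and every start node**.

Two questions remain. First, their size analysis assumes uniform data in fixed dimension. In high dimension a $\delta$-EMG may need all $n(n-1)$ edges, and their degree-capped implementation has no such guarantee. Second, they point out that the width $l$ is tuned in practice without a formal link to the error. We ask what error a given width can guarantee on a sparse graph, even if the designer may add arbitrary routing nodes.

**For bounded degree, $n\ge d$ and $l\ge C\ln n$, the answer is $1/\delta=\Theta(1+\sqrt{d/l})$.** The guarantee of a $\delta$-EMG is therefore available without exponential dependence on $d$. Backtracking is essential for this: greedy search needs exponential size or nearly linear degree.

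The contributions are as follows.

**Models.** We add auxiliary nodes to the $\delta$-EMG model and keep standard beam search. Centroids and replicated vectors are special cases. We show that every query has a start node from which the search stops within $2l$ expansions (Lemma 1).

**Lower bounds.** For $n\ge d$, some datasets force $l(D+1)\ge\delta^2d/10$ at any graph size (Theorem 1). On random data with $\delta^2d\ge C\ln n$, we prove $S(D+1)^{4l}\ge\frac12e^{\delta^2d/128}$ unless $lD$ exceeds $n/\mathrm{poly}(d)$ (Theorem 2). Both bounds use the requirement that every start node works.

**Algorithms.** For $n\ge d$ and fixed $\varepsilon>0$, we build one graph of out-degree 3 and polynomial size. For every $\delta\le1-\varepsilon$, it is error-bounded at width $O(\delta^2d+\ln n)$ (Theorem 3), so the accuracy can be chosen at query time. We also give a greedy-search graph that matches Theorem 2, and top-$k$ guarantees.

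The constructions are existence results in exact real arithmetic, and the exponent in the polynomial size is large.

## 2 Related Work

### 2.1 Non-Graph-Based ANN Search

Our tools come from hashing and data structure lower bounds. Charikar [2] estimates angles from random signs, and Plan and Vershynin [3] make such estimates uniform over a set. Kushilevitz, Ostrovsky and Rabani [4] store enough short sketches to serve all queries at once. Lemma 2 adapts these ideas to sliding windows of sketches.

Panigrahy, Talwar and Wieder [5] derive lower bounds from isoperimetry. Andoni and Razenshteyn [6] use short descriptions to limit how well a partition can adapt to random data. Theorem 2 uses both ideas.

### 2.2 Graph-Based ANN Search

**Low dimension.** Arya and Mount [7], Clarkson [8], Indyk and Xu [9], and Lu and Tao [10] give graphs with guarantees for all queries. Their size bounds are exponential in the ambient or doubling dimension. Gollapudi et al. [11] and Agrawal and Shiragur [12] prove top-$k$ guarantees for beam search on DiskANN graphs.

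**High dimension.** The closest work is that of Daliri et al. [13]. They prove lower bounds for graphs on the data points, and show that Steiner nodes permit sublinear query time. The idea of using such nodes for worst-case guarantees is theirs. K. Lu [14] studies greedy search from every entry on random spherical data. We know of no earlier lower bound on beam width that allows Steiner nodes, and of no tight relation between width and error.

## 3 Preliminaries

| Notation | Meaning |
|---|---|
| $V$ | dataset of $n\ge2$ points in $\mathbb R^d$ |
| $\Delta$ | ratio of the largest to the smallest distance in $V$ |
| $d_i(q)$ | distance from $q$ to its $i$-th nearest data point |
| $S,\ D,\ l$ | number of nodes, maximum out-degree, search width |
| $T,\ W$ | nodes expanded and nodes seen by a search |

Following [1], points $r_1,\dots,r_k\in V$ in order of distance are a *$\delta$-error-bounded top-$k$ answer* if they are distinct and $\delta\|q-r_i\|\le d_i(q)$ for all $i$. We call $u\in V$ *good* for $q$ if $\delta\|q-u\|\le d_1(q)$, and *bad* otherwise. A $\delta$-EMG is a graph on $V$ in which, for every $q$, each bad point has a strictly closer out-neighbor.

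**Definition 1 (Augmented graph).** An augmented graph for $V$ is a finite directed graph. Each node has a distinct identifier, a *label* in $V$, and a position in a Euclidean space containing $\mathbb R^d$. Positions may coincide.

A query orders the nodes by distance, with ties broken by identifier. We write $x\prec y$ and say that $x$ *precedes* $y$.

**Algorithm 1: Beam search of width $l$ from node $s$.**

1. Set $T\gets\varnothing$ and $W\gets\{s\}$.
2. If $W=T$, go to step 5. Otherwise let $y$ be the first node of $W\setminus T$.
3. If at least $l$ nodes of $T$ precede $y$, go to step 5.
4. Add $y$ to $T$, add its out-neighbors to $W$, and go to step 2.
5. Return the label of the first node of $W$.

This is Algorithm 1 of [1]. Its candidate set always consists of the first $l$ nodes of $W$, and every seen node that precedes $y$ has been expanded.

**Definition 2 (Error-bounded graph).** An augmented graph is *$\delta$-error-bounded at width $l$* if Algorithm 1 returns a good point for every $q\in\mathbb R^d$ and every start node.

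A $\delta$-EMG is $\delta$-error-bounded at width 1.

**Why auxiliary nodes matter.** Let $V$ be the standard basis. For the query $e_j$, the only data point closer than $e_i$ is $e_j$ itself. Every $\delta$-EMG on $V$ is therefore complete.

## 4 How Wide the Search Must Be

The bounds in this section hold even if the search may return the label of any node it has seen.

### 4.1 Short Runs

A search can be much longer than its width. The next lemma shows that some start node always makes it short.

**Lemma 1.** For every augmented graph, query and width $l$, some start node gives $|T|\le2l$, and hence $|W|\le2l(D+1)$.

*Proof.* Let $R(x)$ consist of $x$ and the nodes reachable from $x$ through nodes that precede $x$. Call $x$ *rich* if $|R(x)|>l$. Start at the first rich node $s$, or anywhere if no node is rich.

We claim that no node expanded after $s$ is rich. It suffices to show, when $s$ is rich, that no $y\succ s$ is expanded. When $y$ is selected, all seen nodes preceding it have been expanded. Following paths from $s$ shows that all of $R(s)$ has been expanded. So step 3 stops the search.

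If any node is expanded after $s$, let $z$ be the last of them in the order $\prec$. The nodes expanded between $s$ and $z$ precede $z$, so there are at most $l-1$ of them.

A node expanded after $z$ also precedes $z$. It was therefore unseen when $z$ was selected, and was discovered from $z$ or from another node expanded after $z$. By induction it lies in $R(z)$. Thus $|T|\le1+(l-1)+|R(z)|\le2l$. ∎

Let $Z(s,T)$ be the set of queries for which the search from $s$ expands exactly $T$. The set $W$ then consists of $T$ and its out-neighbors. We use two observations.

**(O1)** Whether $q\in Z(s,T)$ depends only on $s$, the adjacency lists of $T$, and the order that $q$ induces on $W$.

**(O2)** Suppose the graph is $\delta$-error-bounded and all distances in $V$ are at least 1. If $v\in V$ labels no node of $W$, then $\|q-v\|\ge\delta/2$ for all $q\in Z(s,T)$.

For (O2), note that $\|q-v\|<\delta/2$ puts every other data point at distance more than $1/2$. Then $v$ is the only good point.

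### 4.2 Graphs of Any Size

**Theorem 1.** For $n\ge d$ there is a dataset on which every graph that is $\delta$-error-bounded at width $l$ satisfies $l(D+1)\ge\delta^2d/10$.

*Proof.* Take $e_1,\dots,e_d$ and $n-d$ further points, with all distances at least 1. Apply Lemma 1 to $q=0$, and put $t=|W|$.

Let $E\subseteq\mathbb R^d$ consist of the vectors orthogonal to the positions of all nodes in $W$. Every $q\in E$ orders $W$ as $0$ does, so $E\subseteq Z(s,T)$. By (O2),
$$(d-t)\frac{\delta^2}{4}\le\sum_{i=1}^d\operatorname{dist}(e_i,E)^2=\operatorname{codim}E\le t .$$
Hence $2l(D+1)\ge t\ge\delta^2d/5$. ∎

### 4.3 Graphs of Large Degree

Theorem 1 is vacuous once $D\ge d$. The next bound covers degrees almost up to $n$.

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $0<\delta<1$ and $\delta^2d\ge C\ln n$, and let $V$ consist of $n$ independent uniform points on the unit sphere of $\mathbb R^d$. With probability at least $1-1/n$, every graph that is $\delta$-error-bounded at width $l$ and has $lD\le c\delta^2n/(d\ln d)$ satisfies
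$$S\,(D+1)^{4l}\ \ge\ \tfrac12\,e^{\delta^2d/128}.$$

*Proof.* Let $\mu$ be the uniform probability measure on the sphere, and put $p=2e^{-\delta^2d/128}$.

*Concentration.* The Euclidean $r$-neighborhood of a set of measure at least $1/2$ misses measure at most $2e^{-dr^2/2}$ [15, Theorem 14.1.1]. Suppose $A$ and $B$ are at distance at least $\delta/4$. Split the sphere according to which of them is nearer. One part has measure at least $1/2$ and is at distance at least $\delta/8$ from the other set. Therefore
$$\min\{\mu(A),\mu(B)\}\le p.\tag{1}$$

Fix a $(\delta/4)$-net $Y$ of the sphere with $|Y|\le(9/\delta)^d$. Give each net point the measure of its Voronoi cell as its weight. Call $Z\subseteq Y$ *heavy* if its weight exceeds $p$. Say that $Z$ *avoids* $v$ if $\operatorname{dist}(v,Z)\ge\delta/2$.

Apply (1) with $A$ the union of the cells of $Z$. A fixed heavy set then avoids a random point with probability at most $p$. For large $C$, it avoids at least $n/2$ points of $V$ with probability at most
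$$2^np^{n/2}\le e^{-\delta^2dn/512}.\tag{2}$$

*Counting regions.* The graph depends on $V$, so we take a union bound over all graphs. Put $t=\lfloor4c\delta^2n/(d\ln d)\rfloor\le n/2$. Let $\mathcal Z$ be the family of all sets $Z(s,T)\cap Y$ with $|T|\le2l$, over all graphs and widths with $2l(D+1)\le t$. This family does not depend on $V$. We bound its size using (O1).

Number the nodes of $W$ in order of identifier. There are at most $t$ choices of $l$. Listing each node of $T$ followed by its out-neighbors, beginning with $s$, takes at most $t$ symbols. So there are at most $(2t+1)^t$ choices for $s$, $T$ and the adjacency lists.

After subtracting $\|q\|^2$, the squared distance to a node is an affine function of $q$. The nodes of $W$ are thus described by $(d+1)t$ real coefficients. Their orders at all points of $Y$ are determined by the signs of $|Y|\binom t2$ linear forms in these coefficients. A family of $M$ linear forms in $J$ variables has at most $(2M+1)^J$ sign vectors. Hence
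$$|\mathcal Z|\le t\,(2t+1)^t\,(|Y|t^2)^{(d+1)t}.$$

Since $\ln n\le d$ and $\delta^{-2}\le d$, we get $\ln|\mathcal Z|=O(td^2\ln d)$. This is at most $\delta^2dn/1024$ for small $c$. By (2), except with probability $e^{-\delta^2dn/1024}$, no heavy member of $\mathcal Z$ avoids $n/2$ data points. By concentration, all distances in $V$ are at least 1, except with probability $n^2e^{-d/8}$. For large $C$, both events hold with probability at least $1-1/n$.

*Covering the net.* Consider a graph as in the statement. It has $D\ge1$, so $2l(D+1)\le t$. By (O2), each set $Z(s,T)\cap Y$ with $|T|\le2l$ avoids at least $n-t\ge n/2$ points. Its weight is therefore at most $p$. By Lemma 1, these sets cover $Y$.

Each such $T$ is spanned by a tree directed away from $s$. A depth-first tour describes that tree in at most $4l$ moves, with $D+1$ choices per move. So there are at most $S(D+1)^{4l}$ sets in the cover, and $S(D+1)^{4l}\,p\ge1$. ∎

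Suppose the size is at most $n^A$ and $\delta^2d\ge256(A+1)\ln n$. Under the hypotheses of Theorem 2, the width must then be $\Omega(\delta^2d/\ln(D+1))$.

## 5 Algorithms for Error-Bounded Graphs

Fix $\varepsilon\in(0,1)$. Constants in this section may depend on $\varepsilon$.

**Theorem 3.** Every set of $n\ge d$ points in $\mathbb R^d$ has an augmented graph in $\mathbb R^{d+1}$, with out-degree 3 and $n^{O(1)}$ nodes, that is $\delta$-error-bounded at width $l$ whenever
$$0<\delta\le1-\varepsilon\qquad\text{and}\qquad l\ge C_\varepsilon(\delta^2d+\ln n).$$
The graph does not depend on $\delta$ or $l$. The search sees a good data point within its first $O((\delta^2d+\ln n)\ln2\Delta)$ distance evaluations.

We first design a cyclic program that improves a current data point, wherever in the cycle it starts. We then place nodes so that beam search executes this program.

Scale $V$ to have minimum distance 1. Write $f(v)=\|q-v\|^2$, and let $v^*$ be a nearest neighbor of $q$. Outside the compact set $\Omega=\{q:d_1(q)\le\Delta/\varepsilon\}$, every data point is good. A bad point $u$ satisfies
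$$1\le\|v^*-u\|<2\|q-u\|.\tag{3}$$

### 5.1 Sign Blocks

Put $\zeta=\varepsilon^2/60$ and $\eta=\zeta/23$. A *block* is a list of vectors $z_1,\dots,z_h\in\mathbb R^d$. We take $\operatorname{sign}0=+1$.

A string $\sigma\in\{\pm1\}^h$ is *faithful* to $(q,u)$ if $\sigma_j=\operatorname{sign}\langle z_j,q-u\rangle$ whenever $|\langle z_j,q-u\rangle|\ge\eta\|q-u\|$. For $v\in V\setminus\{u\}$, define the estimate
$$c_v=\cos\Big(\frac{\pi}{h}\,\#\{j:\sigma_j\ne\operatorname{sign}\langle z_j,v-u\rangle\}\Big).$$
Let $\phi_v$ be the angle between $q-u$ and $v-u$. The block is *accurate* for $(q,\delta)$ if $|c_v-\cos\phi_v|\le\zeta$ for every bad $u$, every faithful $\sigma$ and every $v\ne u$.

**Lemma 2.** Let $n\ge d$. There are a constant $K$ and a cyclic sequence of $L=\lceil Kd\rceil+2$ blocks of length $h=\Theta(\ln n)$ with the following property. For every $q$ and $\delta\in(0,1)$, each window of $m=\lceil K\delta^2d/h\rceil$ consecutive blocks contains a block that is accurate for $(q,\delta)$.

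*Proof.* Choose all vectors as independent standard Gaussians, with $h=\lceil K_0\ln n\rceil$.

For $e\in\mathbb R^d$, call a block *$e$-regular* if the following hold for all $u,v,v'\in V$ with $v\ne u$ and all unit vectors $y\in\operatorname{span}(e,v'-u)$:

- the fraction of its vectors with $\operatorname{sign}\langle z,y\rangle\ne\operatorname{sign}\langle z,v-u\rangle$ is within $\eta$ of $\angle(y,v-u)/\pi$;
- the fraction with $|\langle z,y\rangle|\le4\eta$ is at most $5\eta$.

For one Gaussian vector, the first event has probability $\angle(y,v-u)/\pi$ and the second has probability at most $4\eta$. For fixed $e,u,v,v'$, these events are Boolean combinations of two halfspaces in dimension at most 3. Their VC dimension is therefore at most an absolute constant $\nu$.

The Vapnik–Chervonenkis inequality [16] bounds the probability of any deviation above $\eta$ by $8(h+1)^\nu e^{-\eta^2h/32}$. Summing over the $n^3$ triples, a block fails to be $e$-regular with probability at most $\exp(-\gamma h)$, where $\gamma=\eta^2/64$ and $K_0$ is large.

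Let $E$ be an $\eta^2$-net of the unit sphere with $|E|\le(3/\eta^2)^d$. Put $K_1=8\gamma^{-1}\ln(3/\eta^2)$ and $K=K_1/\eta^4$. Consider three properties of a window of any length $m\le L$.

1. All its blocks are $0$-regular.
2. If $mh\ge K_1d$, then for each $e\in E$ at least half of its blocks are $e$-regular.
3. Its vectors satisfy $\sum_z\langle z,x\rangle^2\le5(mh+d)\|x\|^2$ for all $x$.

Property 1 fails with probability at most $L\exp(-\gamma h)$. Property 2 fails with probability at most $|E|2^m\exp(-\gamma hm/2)\le\exp(-\gamma h/8)$. Property 3 fails with probability at most $\exp(-h/2)$, because this bounds the probability that a Gaussian $mh\times d$ matrix has norm above $\sqrt{mh}+\sqrt d+\sqrt h$ [17]. There are at most $L^2=O(n^2)$ windows. For large $K_0$ we can therefore fix blocks for which all windows have all three properties.

Now fix $q$, $\delta$ and a window of the stated length. Write $q-v^*=d_1(q)\,e$ with $\|e\|=1$. If $\delta\le\eta^2$, put $e_0=0$. Otherwise let $e_0\in E$ be nearest to $e$; in this case $mh\ge K_1d$. In both cases, at least half of the blocks are $e_0$-regular.

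The vector $x=\delta(e-e_0)$ has norm at most $\min\{\delta,\eta^2\}$. By property 3,
$$\sum_z\langle z,x\rangle^2\le5\eta^4mh+5\delta^2d\le10\eta^4mh .$$
Some $e_0$-regular block contributes at most $20\eta^4h$ to this sum. At most $20\eta^2h\le\eta h$ of its vectors have $|\langle z,x\rangle|>\eta$. We show that this block is accurate.

Let $u$ be bad and $\rho=\|q-u\|$. Then
$$\frac{q-u}{\rho}=y'+\beta x,\qquad y'=\frac{v^*-u+d_1(q)e_0}{\rho},\qquad\beta=\frac{d_1(q)}{\delta\rho}<1 .$$
Thus $\|y'\|\ge1-\eta^2$. The unit vector $y=y'/\|y'\|$ lies in $\operatorname{span}(e_0,v^*-u)$ and makes an angle of at most $\eta$ with $q-u$.

All but $6\eta h$ vectors of the block have $|\langle z,y\rangle|>4\eta$ and $|\langle z,x\rangle|\le\eta$. For these, $\langle z,q-u\rangle$ has the sign of $\langle z,y\rangle$ and absolute value above $\eta\rho$. So a faithful string differs from the signs of $y$ in at most $6\eta h$ places. Each estimated angle is therefore within $7\pi\eta+\eta\le\zeta$ of $\phi_v$, and the same bound holds for the cosines. ∎

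### 5.2 Construction of the Graph

A *test* asks whether an affine function of $q$ is nonnegative. The program keeps a data point $u$, called the *owner*, and runs the following round for each block in cyclic order. Write $s_v=\|v-u\|$.

**Algorithm 2: One round with owner $u$.**

1. Test the signs $\sigma_j$ of $\langle z_j,q-u\rangle$ for the current block. These determine all $c_v$.
2. Let $a$ maximize $c_v$. Put $\tilde\rho=\langle q-u,a-u\rangle/(s_ac_a)$, or $\tilde\rho=0$ if $c_a\le0$.
3. Find $w\in V$ minimizing $g_v=s_v^2-2\tilde\rho s_vc_v$, where $g_u=0$.
4. If $f(w)\le f(u)-\varepsilon/8$, make $w$ the owner.

Given $u$, the block and $\sigma$, the value $\tilde\rho$ is affine in $q$. Step 3 is then a binary search on the lower envelope of $n$ fixed lines. Step 4 is one test, since $f(u)-f(w)$ is affine in $q$. With dummy tests added, a round is a decision tree of depth exactly $b=h+\lceil\log_2n\rceil+1$.

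**Lemma 3.** Let $\delta\le1-\varepsilon$. If $u$ is bad and the block is accurate, the round moves to an owner $w$ with $f(w)\le(1-\varepsilon/2)f(u)$.

*Proof.* Let $\rho=\|q-u\|$. Since $\|q-v^*\|<\delta\rho$, we have $\cos\phi_{v^*}\ge\sqrt{1-\delta^2}\ge\varepsilon$. Hence $c_a\ge\varepsilon/2$.

As $\tilde\rho=\rho\cos\phi_a/c_a$, we get $|\tilde\rho-\rho|\le2\zeta\rho/\varepsilon\le\rho/2$. It follows that $|\tilde\rho c_v-\rho\cos\phi_v|\le3\zeta\rho/\varepsilon$. Since $f(v)-f(u)=s_v^2-2\rho s_v\cos\phi_v$,
$$|g_v-(f(v)-f(u))|\le6\zeta\rho s_v/\varepsilon .$$

We have $s_w\le3\rho$ because $g_w\le0$, and $s_{v^*}<2\rho$ by (3). So $g_w\le g_{v^*}$ gives
$$f(w)\le f(v^*)+30\zeta\rho^2/\varepsilon\le(\delta^2+\varepsilon/2)\rho^2\le(1-\varepsilon/2)\rho^2 .$$
By (3), $\rho^2>1/4$, so step 4 accepts $w$. ∎

The *states* of the program are the internal vertices of these $nL$ decision trees. A state $\tau$ has an owner, an affine function $A_\tau$, and a successor for each outcome. It also has a position in a cycle of length $P=Lb$, which advances by one at each step. For each $u$, add an entry state $o_u$ with owner $u$ and $A_{o_u}\equiv1$. Both of its successors are the root of the first tree of $u$.

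**Nodes.** Each $u\in V$ is a node at its own position, labeled $u$. Each state $\tau$ with owner $u$ gives two nodes $\tau^+$ and $\tau^-$, also labeled $u$. All $+$ nodes have smaller identifiers than all $-$ nodes.

Put $H=\varepsilon/32$ and write $A_\tau(q)=\langle\alpha,q-u\rangle+\beta$. Place $\tau^\pm$ at
$$\Big(u\pm\tfrac{\omega}{2}\alpha,\ \sqrt{H\mp\omega\beta-\omega^2\|\alpha\|^2/4}\Big)\in\mathbb R^{d+1}.$$
Its squared distance from $q$ is
$$f(u)+H\mp\omega A_\tau(q).\tag{4}$$
Choose $\omega>0$ so small that all square roots are real and $\omega|A_\tau|<H$ on $\Omega$ for all $\tau$.

**Edges.** Let $\tau'$ be the successor of $\tau$ for the outcome $\pm$. The node $\tau^\pm$ points to both nodes of $\tau'$ and to the owner of $\tau'$. A data node $u$ points only to $o_u^-$.

**Complexity.** The out-degree is 3, and there are $O(nL2^b)=n^{O(1)}$ nodes.

### 5.3 ANN Search on the Graph

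Fix $q\in\Omega$. Call $\tau^+$ *active* if $A_\tau(q)\ge0$, and call $\tau^-$ active otherwise. The node $o_u^-$ is never active. By (4) and the choice of identifiers:

**(P1)** Among the nodes labeled $u$, the data node comes first, then the active nodes, then the inactive nodes.

**(P2)** If $f(w)\le f(u)-\varepsilon/8$, all nodes labeled $w$ precede all nodes labeled $u$.

Let $l\ge3$. If the search starts at a data node $u$, it next expands $o_u^-$, and we set $x_0=o_u^-$. Otherwise let $x_0$ be the start node. Let $\tau_1$ be the state to whose nodes $x_0$ points. Let $\tau_1,\tau_2,\dots$ be the run of the program on $q$ from that state, and let $x_j$ be the active node of $\tau_j$.

Each change of owner along the run lowers $f$ by at least $\varepsilon/8$. In particular, no owner recurs after being replaced.

**Lemma 4.** The search expands $x_1,x_2,\dots$ in order, with only their owners in between, at least until it has expanded $\min\{l,P\}-2$ consecutive $x_j$ with one owner.

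*Proof.* Suppose the search has followed this pattern through $x_{j-1}$. Let $u$ own $\tau_j$, and suppose that fewer than $\min\{l,P\}-2$ of $x_1,\dots,x_{j-1}$ belong to $u$.

The node $x_j$ is unexpanded. Indeed, if $x_j=x_i$ for some $0\le i<j$, then $x_i$ is active, and the run has gone once around the cycle of length $P$ without changing its owner.

Both $u$ and $x_j$ have been seen. Every other seen, unexpanded node is an inactive node of $u$ or belongs to an earlier owner. By (P1) and (P2), the search selects $u$ if it is still unexpanded, and then $x_j$. Expanding $u$ reveals only the inactive node $o_u^-$.

The only expanded nodes that can precede these selections are $x_0$, $u$ and the earlier $x_i$ owned by $u$. There are fewer than $l$ of them, so step 3 does not stop the search. ∎

*Proof of Theorem 3.* Outside $\Omega$ every label is good, and a data node is seen by the first expansion. So let $q\in\Omega$, and take $m$ from Lemma 2. We have $(m+2)b\le P$, and $(m+2)b\le l$ for a suitable $C_\varepsilon$.

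Any $(m+1)b$ consecutive steps of the run contain $m$ complete rounds, one of which uses an accurate block. By Lemma 3, during these steps the owner becomes good or its value of $f$ drops by the factor $1-\varepsilon/2$.

Since $b\ge3$, we have $(m+1)b<\min\{l,P\}-2$. A bad owner therefore cannot last for $\min\{l,P\}-2$ steps. By Lemma 4, the search follows the run until it sees a good data point.

The first node of the final set $W$ is at least as close as that point. By (P1), so is its label. The returned point is therefore good.

Initially $f\le(2\Delta/\varepsilon)^2$, while a bad owner has $f>1/4$. A good owner is thus reached within $O(mb\ln2\Delta)$ steps. Each step costs $O(1)$ distance evaluations, and $mb=O(\delta^2d+\ln n)$. ∎

The search may continue after this point, but it can be cut off at that budget.

**Corollary 1.** Fix $D\ge3$. For $n\ge d$ and $l\ge C\ln n$, the best worst-case factor $1/\delta$ of augmented graphs with out-degree at most $D$ at width $l$ is $\Theta(1+\sqrt{d/l})$. This holds with or without a restriction to size $n^{C}$, where $C$ is a large absolute constant.

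*Proof.* Combine Theorem 1 with Theorem 3 for $\varepsilon=1/2$. ∎

### 5.4 Greedy Search

**Theorem 4.** Let $n\ge d$ and $\delta\le1-\varepsilon$. Every dataset has an augmented graph in $\mathbb R^d$ that is $\delta$-error-bounded at width 1, with out-degree $O(\delta^2d+\ln n)$ and $e^{O(\delta^2d+\ln n)}$ nodes.

*Proof.* Let $z_1,\dots,z_N$ be the vectors of one window from Lemma 2, so $N=mh=O(\delta^2d+\ln n)$. For $u\in V$ and $\sigma\in\{-1,0,1\}^N$, place a node $(u,\sigma)$ labeled $u$ at $u+\omega\sum_j\sigma_jz_j$. Here $\omega>0$ is small, and $(u,0)$ is the data node $u$.

Link $(u,\sigma)$ to the $2N$ nodes obtained by changing one entry. For each block, compute the estimates $c_v$ with zeros read as $+1$, and add a link to a data point $w$ that maximizes $(c_v-2\zeta)/s_v$. The size and degree are as claimed.

Suppose the search ends at $(u,\sigma)$ with $u$ bad. Then $q\in\Omega$ and $\rho=\|q-u\|>1/2$. If $|\langle z_j,q-u\rangle|\ge\eta\rho$ and $\sigma_j$ differs from its sign, correcting $\sigma_j$ lowers the squared distance by at least $\omega\eta-O(\omega^2)>0$. Hence $\sigma$ is faithful in every block.

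Consider an accurate block. We have
$$s_{v^*}(2\rho\cos\phi_{v^*}-s_{v^*})=f(u)-f(v^*)\ge\varepsilon\rho^2 .$$
By (3), $2\rho\cos\phi_{v^*}-s_{v^*}\ge\varepsilon\rho/2\ge6\zeta\rho$. This gives $(c_{v^*}-2\zeta)/s_{v^*}\ge1/(2\rho)$.

The maximizer $w$ satisfies the same inequality, so $s_w\le2\rho(\cos\phi_w-\zeta)$. Thus $f(u)-f(w)\ge2\zeta\rho s_w\ge\zeta$. For small $\omega$, uniformly on $\Omega$, the neighbor $w$ is closer than $(u,\sigma)$. This is a contradiction. ∎

For example, let $n$ be large, $d\le n^{1/5}$, $\delta\le1-\varepsilon$ and $\delta^2d\ge C\ln n$. By Theorems 2 and 4, the worst-case size needed for greedy search with out-degree at most $\sqrt n$ is $e^{\Theta(\delta^2d)}$.

### 5.5 Top-$k$ Search

For a top-$k$ query on an augmented graph, return the $k$ nearest distinct labels of expanded nodes. If there are fewer than $k$, complete the answer with arbitrary data points.

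**Corollary 2.** Let $n\ge d$, and fix $k\le n$ at construction time. There is a graph of out-degree 3 and size $n^{O(1)}$ that gives a $\delta$-error-bounded top-$k$ answer for every query and start node, whenever $\delta\le1/4$ and $l\ge C(\delta^2d+\ln n)+k$.

*Proof.* Use the construction of Section 5.2 with $\varepsilon=1/4$, repeating the cycle of blocks $k$ times. Relabel the nodes of each owner $u$ according to their position modulo $k$, using the $k$ data points nearest to $u$, including $u$ itself. Labels do not affect the search.

Outside $\Omega$, any $k$ points are a valid answer. Inside $\Omega$, apply Lemma 4 and the proof of Theorem 3 with parameter $3\delta$. They show that the search expands at least $k$ consecutive nodes of an owner $u$ with $\|q-u\|\le d_1(q)/(3\delta)$. These nodes carry all $k$ labels.

The $i$ points nearest to $u$ lie within $\|q-u\|+d_i(q)$ of $u$. They therefore lie within $2\|q-u\|+d_i(q)\le d_i(q)/\delta$ of $q$. ∎

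The top-$k$ theorem of [1] assumes that a local optimum is found outside the returned set. For the factor $1/\delta$, this assumption can be dropped.

**Proposition 1.** On any $\delta$-EMG, for any start node and any $l\ge k$, the first $k$ nodes of the final set $W$ are a $\delta$-error-bounded top-$k$ answer.

*Proof.* Let $X$ consist of the first $l$ nodes of $W$, all of which have been expanded. If $|X|<l$, then $X=V$, since a $\delta$-EMG is strongly connected. Otherwise let $R$ be the largest distance from $q$ to a point of $X$.

Suppose some $v\notin X$ has $\|q-v\|<\delta R$. As in the classical argument for Delaunay graphs, shrink the ball $B(q,R)$ toward $v$ until no point of $X$ is in its interior and some $u\in X$ is on its boundary. The new center $q'$ satisfies $\|q'-v\|<\delta\|q'-u\|$.

So $u$ is bad for $q'$, and it has an out-neighbor $w$ in the interior of the smaller ball. Then $w\notin X$. But $w$ has been seen and $\|q-w\|<R$, so $w\in X$, a contradiction.

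Hence every point outside $X$ is at distance at least $\delta R$. For each $i\le k$, either $X$ contains the $i$ nearest points, or $d_i(q)\ge\delta R$. Both cases give the required bound. ∎

## 6 Conclusion

We determined the cost of an error bound that holds for every query and every start node when auxiliary nodes are allowed. Suppose $n\ge d$, $\delta^2d\ge\ln n$ and $\delta$ is bounded away from 1. Then, at constant out-degree $D\ge3$, width $\Theta(\delta^2d)$ is necessary and sufficient, and polynomial size is enough. In the range of Theorem 2, greedy search instead needs size exponential in $\delta^2d$.

For unbounded degree $D$ and polynomial size, our bounds on the width differ by a factor $O(\ln D)$. The lower bounds do not apply to a search with one prescribed entry node. It remains open how close to linear the size in Theorem 3 can be.
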